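# On Transient Distribution and Time Average Deviations of Discrete Age of Information in Infinite Size Status Updating Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we extend the stationary analysis of age of information (AoI) to finite time for the infinite size first-come first-served system with Bernoulli arrivals. For an initially empty system, the distribution of AoI is determined in every slot, for every service distribution and every load. It has a closed form for geometric service, and the known stationary distribution of the stable $Ber/Geo/1/\infty$ queue is its limit. When the system is also stable and the service time satisfies a Cramér condition, we find the exact exponential rate of convergence to stationarity. Under the same assumptions, we prove a central limit theorem for the AoI accumulated over $T$ slots, and obtain the logarithmic asymptotics of its upper deviations on all scales strictly between $\sqrt T$ and $T^2$. In particular, the time average AoI exceeds the stationary mean by $x$ with probability $\exp\{-(\alpha+o(1))\sqrt{2xT}\}$, where $\alpha$ is explicit. For geometric service, all the constants are given in closed form.

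## I. Introduction

Age of information (AoI) measures how old the freshest update held by a destination is; see [2] for a survey. Its mean in the basic first-come first-served (FCFS) queues was calculated in paper [3]. A general formula for its stationary distribution was given in paper [4].

For discrete time systems, the average AoI of the $Ber/G/1$ queue was obtained in [5], and stationary distributions were studied in [6] and [7]. In paper [1], Zhang and Xu solved a two-dimensional age process of the $Ber/Geo/1/\infty$ queue. Their main theorem gives the stationary distribution and the mean of AoI explicitly. Recently, Cao [8] characterized the stationary AoI of slotted $G/G/1/C$ queues. All these results describe the steady state. Time-dependent AoI has been analyzed for other models, such as periodic updates with correlated delays [9] and bufferless systems with time-varying arrival rate [10]. For the infinite size FCFS queue, we know of no earlier determination of the transient AoI distribution, its convergence rate, or the deviation probabilities of the time average AoI.

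In this paper, both parts of the main theorem of [1] are strengthened, and general service times are allowed.

1. The stationary distribution is replaced by the exact distribution in every slot, at any load (Theorem 1). For a stable, initially empty system satisfying a Cramér condition, the exact convergence rate is found (Theorem 2).
2. For the same systems, the mean is supplemented by a central limit theorem and by the exact logarithmic asymptotics of upper deviations of the time average (Theorem 3). For geometric service, the variance and all the exponents are evaluated (Theorem 4).

Several of our tools are known. Expressing an age violation through one tagged packet appears in [11] and [8], and the transient workload formula is due to Takács [12]. Large deviations of the time average of a reflected random walk, such as a queue length or workload, were studied in [13]–[15], and the speed $\sqrt T$ was found in [14], [15]. Our constant $J$ and the linearly decreasing exponential tilt are those of Perfilev and Wachtel [16] for the area of a random walk excursion. The form of our rate function, which combines a Gaussian part with one large summand, is known for independent sums [17], [18].

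These works do not cover AoI, which is not a function of the workload. AoI keeps growing while the server is idle and is carried from one busy period into the next. This gives a second way to produce a large average, which dominates in light traffic. We have to show that no combination of the two ways is more likely, on the logarithmic scale, than the better of them.

Section II gives the model and the quantities to be studied. Section III states and proves the results. Section IV evaluates them numerically and compares the optimal arrival rates, and Section V concludes.

## II. System Model and Problem Formulation

At the beginning of each slot $t=1,2,\dots$, a packet is generated with probability $p\in(0,1)$, independently of other slots. Let $q=1-p$. Service times are independent copies of a positive integer variable $S$, independent of the arrivals. Write $g_k=\Pr\{S=k\}$ and $\rho=p\,\mathbb ES$. The buffer is infinite and service is FCFS. As in [1], a packet may start service in its generation slot, and deliveries occur at the ends of slots. *Geometric service* means $g_k=\gamma\bar\gamma^{k-1}$, where $0<\gamma<1$ and $\bar\gamma=1-\gamma$.

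If the newest packet delivered by the end of slot $t$ was generated in slot $j$, the AoI is $a(t)=t-j+1$. The initial value $a(0)=a_0\ge1$ is fixed.

Let $Y_t$ be the service time of the packet generated in slot $t$, with $Y_t=0$ if there is none. The unfinished work $V_t$ at the end of slot $t$ and the associated random walk $W_t$ satisfy

$$V_t=(V_{t-1}+Y_t-1)^+,\qquad W_t=\sum_{j=1}^t(Y_j-1).\tag{1}$$

Here $x^\pm=\max(\pm x,0)$. Throughout, $I$ denotes a variable with $\Pr\{I\ge k\}=q^k$ for $k\ge0$.

For geometric service, put

$$\beta=\frac{\bar\gamma}{q},\qquad r=\frac{p\bar\gamma}{\gamma q}.$$

Written in terms of tail probabilities, Theorem 2 of [1] says that for $p<\gamma$ the stationary AoI $\Delta$ satisfies

$$\Pr\{\Delta>n\}=\beta^n+\frac{\gamma q^{n+1}-p\bar\gamma^{n+1}}{\gamma-p}-(1+np)\bar\gamma^n,\tag{2}$$

$$\overline\Delta=\mathbb E\Delta=\frac1\gamma\left(\bar\gamma+\frac1\rho+\frac{\rho^2\bar\gamma}{1-\rho}\right).\tag{3}$$

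Our problem is to determine, for general service, the distribution of $a(t)$ and the behavior of

$$C_T=\sum_{t=1}^T\big(a(t)-\overline\Delta\big).\tag{4}$$

Define $M(\theta)=\mathbb Ee^{\theta S}$ and

$$\psi(\theta)=\ln\mathbb Ee^{\theta(Y_1-1)}=\ln\big(q+pM(\theta)\big)-\theta.\tag{5}$$

Theorems 2 and 3 use the following Cramér condition.

**Condition (A).** We have $\rho<1$, there is $\theta^*>0$ with $\psi(\theta^*)=0$, and $M(\theta)<\infty$ for some $\theta>\theta^*$.

When $\rho<1$, this holds for geometric service and for every bounded $S$ that is not identically 1. Under (A), let

$$\eta=-\ln q,\quad \kappa=-\min_{\theta\ge0}\psi(\theta),\quad J=-\int_0^{\theta^*}\psi(\theta)\,d\theta,\quad \zeta=\sqrt{2J},\quad \alpha=\min(\eta,\zeta).\tag{6}$$

On $(0,\theta^*)$ the function $-\psi$ is concave and $0<-\psi(\theta)<\theta$. Hence $\kappa<\theta^*$ and $\kappa\theta^*\le 2J<(\theta^*)^2$, which gives

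$$0<\kappa<\zeta<\theta^*.\tag{7}$$

## III. Finite Time AoI of Infinite Size Status Updating System

### A. Distribution of AoI in every slot

In an infinite size FCFS system, no packet is lost or overtaken. Therefore, whether the AoI exceeds a given level is decided by a single packet.

**Lemma 1.** *Let $0\le n\le t$ and $s=t-n$. Suppose the first packet generated after slot $s$ is generated in slot $s+I+1$ and has service time $S$. Then $V_s$, $I$ and $S$ are independent, and*

$$\{a(t)>n\}=\{\max(V_s,I)+S>n\}.\tag{8}$$

*Moreover, emptying the system and resetting the AoI to 1 at the end of a slot does not increase any later value of the AoI.*

*Proof:* We have $a(t)\le n$ exactly when some packet generated after slot $s$ has been delivered by the end of slot $t$. By FCFS, it suffices to examine the first such packet. It is delivered at the end of slot $s+I+(V_s-I)^++S$, which proves (8). Independence follows from the model.

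After a reset at slot $s$, the destination holds time stamp $s$, so the removed packets are of no use to it. The workload is no larger, so every later packet is delivered no later. ∎

**Theorem 1.** *Let the load be arbitrary, $1\le n\le t$ and $s=t-n$.*

*(a) For any service distribution and initial workload $V_0=v$,*

$$\Pr\{a(t)\le n\}=\sum_{k=0}^{n-1}g_{n-k}\,(1-q^{k+1})\,F_s(k),\tag{9}$$

*where*

$$F_s(k)=\Pr\{W_s\le k-v\}-\sum_{j=1}^{s-1}\Pr\{W_j=k+1\}\sum_{l=v+1}^{s-j}\frac{l}{s-j}\Pr\{W_{s-j}=-l\}.\tag{10}$$

*Here $\Pr\{W_j=l\}=\sum_{m=0}^j\binom jm p^mq^{j-m}g^{*m}_{j+l}$, and $g^{*m}$ is the $m$-fold convolution of $g$.*

*(b) Let service be geometric with $p\ne\gamma$, and let $i\ge0$ packets be present at time 0. Define*

$$Z_{j,k}=i+\mathrm{Bin}(j,p)-\mathrm{Bin}(k,\gamma),\qquad \varphi(x)=x^--r(x+1)^-+r^{-i}\mathbf 1\{x\le 2i\},$$

*where the binomial variables are independent. Then*

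$$\begin{aligned}\Pr\{a(t)>n\}={}&\Pr\{Z_{s,t}\ge0\}+\beta^n\Pr\{Z_{t,s}\le-1\}+\frac{\gamma q^{n+1}}{\gamma-p}\Pr\{Z_{s,t}\le0\}\\&-\frac{\gamma q\bar\gamma^n}{\gamma-p}\Big(r\Pr\{Z_{t,s}\le-2\}+\mathbb E\varphi(Z_{s,s})-\mathbb E\varphi(Z_{t,s}+1)\Big).\end{aligned}\tag{11}$$

The left side of (11) is a polynomial in $p$, so the case $p=\gamma$ follows by taking a limit. For an initially empty system, the only possible value of $a(t)$ above $t$ is $a_0+t$. In that case Theorem 1 gives the whole distribution.

*Proof:* (a) Lemma 1 gives (9) with $F_s(k)=\Pr\{V_s\le k\}$. We recall the derivation of (10), which uses the ballot theorem [12]:

$$\Pr\{W_1<0,\dots,W_m<0,\ W_m=-l\}=\frac lm\Pr\{W_m=-l\}\qquad(1\le l\le m).\tag{12}$$

Iterating (1) and reversing the order of the increments shows that

$$V_s\overset{d}{=}\max(W_0,W_1,\dots,W_{s-1},\,v+W_s).\tag{13}$$

We must therefore remove from $\{W_s\le k-v\}$ the paths which exceed $k$. Let $j$ be the last time at which such a path exceeds $k$. Since downward steps have size 1, we have $W_j=k+1$. Afterwards the path stays strictly below $W_j$ and ends $l\ge v+1$ below it. Applying (12) gives (10).

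(b) Let $Q_s$ be the number of packets present at the end of slot $s$. Let $B\sim\mathrm{Bin}(n,\gamma)$ and $B'\sim\mathrm{Bin}(n,p)$ be independent of $Q_s$. Given $Q_s=x$, the workload is distributed as a sum $X$ of $x$ geometric service times. Splitting (8) according to whether $X+S>n$, we obtain

$$\begin{aligned}\Pr\{a(t)>n\mid Q_s=x\}&=\Pr\{B\le x\}+\sum_{k=0}^{n-1}\gamma\bar\gamma^{n-1-k}q^{k+1}\Pr\{X\le k\}\\&=\Pr\{B\le x\}+\frac{\gamma q}{\gamma-p}\sum_{j=0}^n\Pr\{X=j\}\big(q^n-q^j\bar\gamma^{n-j}\big)\\&=\Pr\{B\le x\}+\frac{\gamma q}{\gamma-p}\Big(q^n\Pr\{B\ge x\}-\bar\gamma^nr^{-x}\Pr\{B'\ge x\}\Big).\end{aligned}\tag{14}$$

The last step holds because $r^x(q/\bar\gamma)^j\Pr\{X=j\}$ is the distribution of a sum of $x$ geometric variables with parameter $p$.

Next we use the classical reflection formula

$$\Pr\{Q_s\ge x\}=\Pr\{Z_{s,s}\ge x\}+r^x\Pr\{Z_{s,s}\le-x-1\}\qquad(x\ge0).\tag{15}$$

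Indeed, the two sides agree for $s=0$ and for $x=0$. For $x\ge1$, both satisfy

$$f_{s+1}(x)=p\bar\gamma f_s(x-1)+\gamma qf_s(x+1)+(1-p\bar\gamma-\gamma q)f_s(x).$$

Since $r^b\Pr\{B=b\}=\beta^n\Pr\{B'=b\}$, equation (15) gives, for $j=0,1$,

$$\Pr\{Q_s\ge B+j\}=\Pr\{Z_{s,t}\ge j\}+r^j\beta^n\Pr\{Z_{t,s}\le-j-1\}.\tag{16}$$

This evaluates the averages of the first two terms of (14).

For the third term, write $Z=Z_{s,s}$. Exchanging upward and downward steps shows that $r^{-x}\Pr\{Z=x\}=r^{-i}\Pr\{Z=2i-x\}$. Hence (15) yields

$$\begin{aligned}r^{-x}\Pr\{Q_s=x\}&=r^{-i}\Pr\{Z=2i-x\}+\Pr\{Z\le-x-1\}-r\Pr\{Z\le-x-2\}\\&=\mathbb E\varphi(Z+x)-\mathbb E\varphi(Z+x+1).\end{aligned}$$

The sum over $0\le x\le B'$ telescopes, and its mean is $\mathbb E\varphi(Z_{s,s})-\mathbb E\varphi(Z_{t,s}+1)$. Combining this with (14), (16) and $q\beta=\bar\gamma$ proves (11). ∎

**Corollary 1.** *If $\rho<1$, then $a(t)$ converges in distribution to $\Delta=\max(V,I)+S$, where $V\overset d=\sup_{j\ge0}W_j$ and the three variables are independent. For geometric service, this limit is (2).*

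*Proof:* Since $W_s\to-\infty$, the first claim follows from (8) and (13). For geometric service, (15) gives $\Pr\{Q_s=x\}\to(1-r)r^x$. Averaging (14) with these weights gives

$$\beta^n+\frac{\gamma q}{\gamma-p}\Big(q^n(1-r\beta^n)-(1-r)(1+np)\bar\gamma^n\Big).$$

This equals (2), because $1-r=(\gamma-p)/(\gamma q)$. ∎

Thus the main theorem of [1] is the limit $t\to\infty$ of the stable geometric case of Theorem 1.

### B. Rate of convergence to the stationary distribution

Convergence can be slow because the queue forgets its initial state slowly, or because the source stays silent for a long time. The next theorem shows that the slower of these effects sets the rate. We write $d_{TV}$ for total variation distance.

**Theorem 2.** *If (A) holds and the system is initially empty, then*

$$\lim_{t\to\infty}-\frac1t\ln d_{TV}\big(a(t),\Delta\big)=\min(\eta,\kappa).\tag{17}$$

*Proof:* Run a stationary system, with workload $V_t'\ge V_t$, on the same input $Y_1,Y_2,\dots$. Let $t_0$ be the first $t\ge0$ with $V'_t=0$. Both systems are empty at $t_0$. Their next packet is delivered at time $t_0+I+S$, where the three terms are independent. From then on, the two AoIs agree.

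Let $\theta_0<\theta^*$ minimize $\psi$. Then

$$\Pr\{t_0>t\}\le\Pr\{V_0'+W_t>0\}\le\mathbb Ee^{\theta_0V}\,e^{-\kappa t}.$$

The expectation is finite, since the maximal inequality for the martingale $e^{\theta^*W_j}$ gives $\Pr\{V\ge x\}\le e^{-\theta^*x}$. Using (7), we find $\mathbb Ee^{c(t_0+I+S)}<\infty$ for every $0<c<\min(\eta,\kappa)$. Thus $d_{TV}=O(e^{-ct})$ for each such $c$.

For the converse, $a(t)\le a_0+t$ implies

$$d_{TV}\ge\Pr\{\Delta>a_0+t\}\ge q^{a_0+t}.$$

Next, let $S_{\min}$ be the least possible service time and let $s=t-S_{\min}$. Equation (9) gives $\Pr\{a(t)\le S_{\min}\}=pg_{S_{\min}}F_s(0)$. By (13) and (12),

$$qF_s(0)=\Pr\{W_1<0,\dots,W_{s+1}<0\}=\frac{\mathbb EW_{s+1}^-}{s+1}=1-\rho+\frac{\mathbb EW_{s+1}^+}{s+1}.$$

The last term tends to zero. Subtracting the limit, we obtain

$$d_{TV}\ge\frac{pg_{S_{\min}}}{q(s+1)}\Pr\{W_{s+1}>0\}=e^{-\kappa t+o(t)}$$

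by Cramér's theorem. The two lower bounds complete the proof. ∎

### C. Deviations of the time average AoI

A large value of $C_T$ can be caused by a long idle period or by a congested busy period. We first bound the AoI accumulated in one busy period, and then control the interaction between neighboring periods.

A *busy period* starts with a slot in which a packet arrives to an empty system. It ends with the first slot at whose end the workload is zero. Number its slots $1,\dots,\ell$. Let its packets be generated in slots $1=A_1<\dots<A_N$, with service times $S_1,\dots,S_N$. They are delivered at times $D_j=S_1+\dots+S_j$, and $\ell=D_N$.

Put $b(t)=t$ for $t<D_1$. For $D_1\le t\le\ell$, put $b(t)=t-A_j+1$, where $j$ is the largest index with $D_j\le t$. Thus $b(t)$ equals the AoI from the first delivery on. Define $H=\sum_{t=1}^\ell b(t)$. Since $b(t)=t$ for $t\le S_1$ and $b(t)\ge t-A_N+1$ for all $t$,

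$$S_1\le\sqrt{2H},\qquad b(\ell)\le\sqrt{2H}.\tag{18}$$

**Lemma 2.** *Under (A), $\ell$ has a finite exponential moment, and $\mathbb Ee^{c\sqrt{2H}}<\infty$ for every $0<c<\zeta$.*

*Proof:* From the definition of $b(t)$,

$$H\le\frac{\ell(\ell+1)}2-\sum_{j=1}^{N-1}(A_j-1)S_{j+1}=\ell S_1+\sum_{j=1}^{N-1}(\ell-A_j+1)S_{j+1}-\frac{\ell(\ell-1)}2 .$$

Here each generation slot is paired with the service time of the *following* packet. Continue numbering the packets beyond $N$. Set $Y'_s=S_{j+1}$ if $s=A_j$, and $Y'_s=0$ if slot $s$ has no arrival. Then $S_1,S_2,Y_2',Y_3',\dots$ are independent, and each $Y'_s$ with $s\ge2$ is distributed as the generic input $Y_1$ in (1).

Adding nonnegative terms, we get on $\{\ell=n\}$

$$H\le n(S_1+S_2)+\sum_{s=2}^n(n-s+1)(Y'_s-1).$$

The Chernoff bound with parameter $\theta^*/n$ now gives

$$\begin{aligned}\Pr\{H\ge x,\ \ell=n\}&\le M(\theta^*)^2\exp\Big\{-\frac{\theta^*x}{n}+\sum_{k=1}^{n-1}\psi\Big(\frac{k\theta^*}{n}\Big)\Big\}\\&\le M(\theta^*)^2e^{\kappa}\exp\Big\{-\frac{\theta^*x}n-\frac{nJ}{\theta^*}\Big\}.\end{aligned}\tag{19}$$

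In the second step, convexity bounds $\psi(k\theta^*/n)$ by the average of $\psi$ over the interval of length $\theta^*/n$ centered at that point. The two uncovered half intervals contribute at most $\kappa$.

Taking $x=0$ in (19) proves the claim on $\ell$. For $0<\delta<1$, we have

$$\frac{\theta^*x}n+(1-\delta)\frac{nJ}{\theta^*}\ge\sqrt{1-\delta}\;\zeta\sqrt{2x}.$$

The remaining factor $e^{-\delta nJ/\theta^*}$ is summable in $n$. Hence $\Pr\{H\ge x\}=O\big(e^{-\sqrt{1-\delta}\,\zeta\sqrt{2x}}\big)$ for every such $\delta$, which proves the lemma. ∎

Call a busy period *short* if it consists of one packet with service time $S_{\min}$. This has probability $p_0=g_{S_{\min}}q^{S_{\min}-1}>0$. At the end of a short busy period, the system is empty and the AoI equals $S_{\min}$, so the process regenerates.

These instants divide time into cycles $j=0,1,2,\dots$, where cycle 0 starts at time 0. Let $\tau_j$ be the length of cycle $j$, and let $R_j$ be the sum of the AoI over it. The pairs $(\tau_j,R_j)$ are independent, and identically distributed for $j\ge1$.

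**Lemma 3.** *Let (A) hold and let the system be initially empty. Then each $\tau_j$ has a finite exponential moment, and $\mathbb Ee^{c\sqrt{2R_j}}<\infty$ for every $0<c<\alpha$.*

*Proof:* A cycle consists of $K$ stages. Stage $k$ has $I_k\overset d=I$ idle slots, followed by an independent busy period with length $\ell_k$, sum $H_k$ and first service time $S^{(k)}$. The stages are drawn from an i.i.d. sequence, and $K$ is the index of the first short busy period.

For small $\delta>0$, Lemma 2 and dominated convergence give $\mathbb E[e^{\delta(I_1+\ell_1)};\text{ not short}]<1$. Summing over the values of $K$ proves the claim on $\tau_j$.

Let $L_k$ be the AoI at the end of stage $k$, with $L_0$ equal to $a_0$ or $S_{\min}$. The sum of the AoI over stage $k$ is exactly

$$L_{k-1}I_k+\tfrac12I_k(I_k+1)+(S^{(k)}-1)(L_{k-1}+I_k)+H_k.\tag{20}$$

Put $\xi_0=L_0$ and $\xi_k=I_k+1+\sqrt{2H_k}$. By (18), twice the quantity (20) is at most $\xi_k^2+2\xi_{k-1}\xi_k$. By Lemma 2 and independence, $\mathbb Ee^{c\xi_1}<\infty$ for $c<\alpha$.

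Choose $d\ge L_0$ and put $x_k=(\xi_k-d)^+$ and $X=\sum_{k=1}^Kx_k$. Using $\xi_k\le d+x_k$ and $x_0=0$, we get

$$2R_j\le X^2+6dX+3d^2K\le\big(X+3d\sqrt K\big)^2.$$

As $d\to\infty$, the number $\lambda=\mathbb E[e^{cx_1};\text{ not short}]$ tends to $1-p_0$. Fix $d$ such that $\lambda<1$. Then

$$\mathbb Ee^{c\sqrt{2R_j}}\le\mathbb Ee^{cx_1}\sum_{k\ge1}\lambda^{k-1}e^{3cd\sqrt k}<\infty.\qquad∎$$

**Theorem 3.** *Let (A) hold and let the system be initially empty. There is $\sigma^2\in(0,\infty)$, not depending on $a_0$, such that $C_T/\sqrt T$ converges in distribution to $\mathcal N(0,\sigma^2)$. For every sequence $y=y_T$ with $y/\sqrt T\to\infty$ and $y/T^2\to0$,*

$$\lim_{T\to\infty}\frac{-\ln\Pr\{C_T\ge y\}}{\Gamma_T(y)}=1,\qquad \Gamma_T(y)=\min_{0\le u\le y}\left\{\alpha\sqrt{2u}+\frac{(y-u)^2}{2\sigma^2T}\right\}.\tag{21}$$

*In particular, for every fixed $x>0$,*

$$\lim_{T\to\infty}\frac{1}{\sqrt T}\ln\Pr\Big\{\frac1T\sum_{t=1}^Ta(t)\ge\overline\Delta+x\Big\}=-\min(\eta,\zeta)\sqrt{2x}.\tag{22}$$

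*Proof:* *Step 1: the central limit theorem.* Apply the renewal reward theorem to $\min(a(t),m)$, use Corollary 1, and let $m\to\infty$. This gives $\overline\Delta=\mathbb ER_1/\mathbb E\tau_1$. Hence $U_j=R_j-\overline\Delta\tau_j$, $j\ge1$, are i.i.d. with mean zero.

For a nonnegative regenerative process whose cycle length and cycle sum have finite second moments, the central limit theorem holds with variance

$$\sigma^2=\mathbb EU_1^2/\mathbb E\tau_1$$

[19, Sec. VI.3]. Lemma 3 provides these moments. A cycle made of a long idle period and a short busy period can give an arbitrarily large $U_1$, so $\sigma^2>0$.

Write $\Gamma=\Gamma_T(y)$. Directly from its definition,

$$\min\Big(\alpha\sqrt y,\frac{y^2}{8\sigma^2T}\Big)\le\Gamma\le\min\Big(\alpha\sqrt{2y},\frac{y^2}{2\sigma^2T}\Big).$$

Thus $\Gamma\to\infty$, $\Gamma=o(T)$ and $\Gamma=o(y)$. Also, $w^*=\sqrt{2\sigma^2T\Gamma}$ satisfies $w^*\le y$.

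*Step 2: the upper bound.* Fix $\epsilon\in(0,1/2)$ such that $1/\epsilon$ is an integer. Put $c=(1-\epsilon)\alpha$ and $m=\lceil(1+\epsilon)T/\mathbb E\tau_1\rceil$. Let $N_T$ be the least $k$ with $\tau_0+\dots+\tau_k\ge T$, and let $O_T$ be the excess of this sum over $T$. Since the AoI is positive,

$$C_T\le R_0+\sum_{j=1}^{N_T}U_j+\overline\Delta\,O_T.$$

The probability $\Pr\{N_T>m\}$ is exponentially small in $T$ by the Chernoff bound. Considering the starting slot of the last cycle gives

$$\Pr\{O_T\ge x\}\le\Pr\{\tau_0\ge x\}+\sum_{j\ge1}\Pr\{\tau_1\ge x+j\},$$

so $\Pr\{\overline\Delta O_T\ge\epsilon y\}$ is exponentially small in $y$. Both probabilities are $O(e^{-\Gamma})$. It remains to bound the probability of the event

$$R_0+\sum_{j=1}^kU_j\ge(1-\epsilon)y\quad\text{for some }0\le k\le m.\tag{23}$$

Let $d=(T/\Gamma)^{1/3}$, which tends to infinity. For $0\le w\le w^*$, define

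$$\lambda=\frac{w}{\sigma^2T},\qquad f_w(x)=\begin{cases}\lambda x,&x\le d,\\ c\sqrt{2x},&x>d.\end{cases}$$

Uniformly in $w$, we have $\lambda^2=O(\Gamma/T)$ and $\lambda d\to0$. Since $U_1\le R_1$, Lemma 3 with an exponent between $c$ and $\alpha$ gives

$$\mathbb E\big[e^{c\sqrt{2U_1}};\,U_1>d\big]=o(d^{-3})=o(\Gamma/T).$$

Using $e^x\le1+x+\frac12x^2e^{x^+}$ and $\mathbb E[U_1;U_1\le d]\le0$, we obtain

$$\mathbb Ee^{f_w(U_1)}\le\exp\big\{\tfrac12\lambda^2\sigma^2\mathbb E\tau_1+o(\Gamma/T)\big\}.$$

The maximal inequality for nonnegative supermartingales, together with $\mathbb Ee^{c\sqrt{2R_0}}<\infty$, then gives

$$\Pr\Big\{c\sqrt{2R_0}+\max_{k\le m}\sum_{j=1}^kf_w(U_j)\ge x\Big\}\le\exp\Big\{-x+\frac{(1+\epsilon)w^2}{2\sigma^2T}+o(\Gamma)\Big\}.\tag{24}$$

Suppose (23) holds for some $k$. Write its left side as $U'+U''$, where $U'$ is the sum of those $U_j$ that are at most $d$. Then $U''\ge0$ consists of $R_0$ and the other terms. Let $w$ be the largest point of the grid $\{0,\epsilon w^*,2\epsilon w^*,\dots,w^*\}$ not exceeding $(U')^+$.

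If $w<w^*$, then $U'<w+\epsilon y$, so $U''\ge u_w:=((1-2\epsilon)y-w)^+$. For $w=w^*$, put $u_w=0$. In all cases $\lambda U'\ge\lambda w$, because $\lambda=0$ when $w=0$. Subadditivity of the square root gives

$$c\sqrt{2R_0}+\sum_{j=1}^kf_w(U_j)\ge\lambda U'+c\sqrt{2U''}\ge\frac{w^2}{\sigma^2T}+c\sqrt{2u_w}.$$

By (24), the probability of (23) is at most the sum, over the $1+1/\epsilon$ grid points, of

$$\exp\Big\{-(1-\epsilon)\Big(\frac{w^2}{2\sigma^2T}+\alpha\sqrt{2u_w}\Big)+o(\Gamma)\Big\}.$$

The inner bracket equals $\Gamma$ when $w=w^*$. Otherwise it is at least $\Gamma_T((1-2\epsilon)y)\ge(1-2\epsilon)^2\Gamma$. Letting $\epsilon\to0$ proves $\Pr\{C_T\ge y\}\le e^{-(1-o(1))\Gamma}$.

*Step 3: two lower estimates.* Let $C_n^\circ$ denote (4) for an initially empty system with $a_0=1$. By the reset property in Lemma 1, whenever $n_1+\dots+n_k=T$,

$$\Pr\{C_T\ge y_1+\dots+y_k\}\ge\prod_{j=1}^k\Pr\{C^\circ_{n_j}\ge y_j\}.\tag{25}$$

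First suppose that $w/\sqrt T\to\infty$ and $w=o(T)$. Fix $x>0$, and split the horizon into $k=\lceil w^2/(x^2\sigma^2T)\rceil$ blocks whose lengths differ by at most 1. Both $k$ and $T/k$ tend to infinity. Take $y_j=x\sigma\sqrt{T/k}$, so that $\sum_jy_j\ge w$. By Step 1, each factor in (25) tends to $\Pr\{\mathcal N(0,1)\ge x\}$. Letting $T\to\infty$ and then $x\to\infty$ gives

$$\Pr\{C_T^\circ\ge w\}\ge\exp\Big\{-(1+o(1))\frac{w^2}{2\sigma^2T}\Big\}.\tag{26}$$

Second, we claim that as $u\to\infty$ there is $n=O(\sqrt u)$ with

$$\Pr\{C_n^\circ\ge u\}\ge\exp\big\{-(\alpha+o(1))\sqrt{2u}\big\}.\tag{27}$$

Since $n\overline\Delta=o(u)$, it suffices to prove this with $\sum_{t\le n}a(t)$ in place of $C_n^\circ$. If $\alpha=\eta$, take $n=\lceil\sqrt{2u}\rceil$ and require that no packet arrives. This has probability $q^n$ and gives a sum of at least $u$.

If $\alpha=\zeta$, we create congestion instead. By (8), $V_s>t-s$ implies $a(t)>t-s$. Counting such pairs $(s,t)$ and using $V_s\ge W_s$ gives

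$$\sum_{t=1}^na(t)\ge\sum_{s=1}^n\min(W_s,\,n-s+1).\tag{28}$$

Let $\theta_s=\theta^*(n-s+1)/n$, and define a new probability measure by the density

$$\Lambda=\exp\Big\{\sum_{s=1}^n\big[\theta_s(Y_s-1)-\psi(\theta_s)\big]\Big\}=\exp\Big\{\frac{\theta^*}n\sum_{s=1}^nW_s-\sum_{s=1}^n\psi(\theta_s)\Big\}.$$

Under it, the increments $Y_s-1$ are independent, with means $\psi'(\theta_s)$. Their variances are uniformly bounded by (A). By Kolmogorov's inequality, there is an event of new probability tending to 1 on which, uniformly in $s\le n$,

$$W_s=n\chi(s/n)+o(n),\qquad\chi(x)=-\frac{\psi(\theta^*(1-x))}{\theta^*}.$$

We have $0\le\chi(x)\le1-x$ and $\int_0^1\chi=J/(\theta^*)^2$. On this event, the right side of (28) is therefore $(J/(\theta^*)^2+o(1))n^2$, and $\ln\Lambda=(2J/\theta^*+o(1))n$.

For fixed $\delta>0$, take $n=\lceil(1+\delta)\theta^*\sqrt{u/J}\rceil$. Then (28) exceeds $u$ on this event for large $u$. The original probability of the event is $\exp\{-(1+\delta+o(1))\zeta\sqrt{2u}\}$. Letting $\delta\to0$ sufficiently slowly proves (27).

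*Step 4: the lower bound.* Let $u_0$ attain the minimum in (21), and put

$$u=\max(u_0,\Gamma),\qquad w=\max\big(y-u_0,\ \sqrt T\,\Gamma^{1/4}\big).$$

Then $u+w\ge y$, $u\to\infty$, $w/\sqrt T\to\infty$ and $w=O(\sqrt{T\Gamma})=o(T)$. Moreover,

$$\alpha\sqrt{2u}+\frac{w^2}{2\sigma^2T}\le\Gamma+O(\sqrt\Gamma).$$

The length $n$ in (27) is $O(\Gamma)=o(T)$. Apply (25) with blocks of lengths $T-n$ and $n$, using (26) and (27) respectively. This gives $\Pr\{C_T\ge y\}\ge e^{-(1+o(1))\Gamma}$ and proves (21).

Finally, for $y=xT$ we have $y-u_0\le w^*=O(T^{3/4})$. Hence $\Gamma\sim\alpha\sqrt{2xT}$, which gives (22). ∎

### D. Explicit constants for the $Ber/Geo/1/\infty$ queue

We now return to the model of [1]. Its two-dimensional age process allows us to calculate $\sigma^2$ exactly. Below, $\mathrm{Li}_2(x)=-\int_0^xu^{-1}\ln(1-u)\,du$ is the dilogarithm.

**Theorem 4.** *For geometric service with $0<p<\gamma<1$, we have*

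$$\theta^*=\ln\frac q{\bar\gamma},\qquad\kappa=-2\ln\big(\sqrt{p\gamma}+\sqrt{q\bar\gamma}\big),\tag{29}$$

$$\zeta^2=\ln^2\bar\gamma-\ln^2q+2\Big[\mathrm{Li}_2(\bar\gamma)-\mathrm{Li}_2(q)+\mathrm{Li}_2\Big(1-\frac p{\bar\gamma}\Big)-\mathrm{Li}_2\Big(1-\frac\gamma q\Big)\Big].\tag{30}$$

*With $z=\bar\gamma/\gamma$ and $\bar\rho=1-\rho$, the variance in Theorem 3 is*

$$\begin{aligned}\sigma^2={}&\frac{q(1+q)}{p^3}+\frac{2z(1+z)}p-\frac{2\bar\rho z(1+z)^3}{1+z+\rho z}+z\Big(\frac2{\bar\rho^2}-\frac5{\bar\rho}+1+\bar\rho\Big)\\&+z^2\Big(\frac6{\bar\rho^3}-\frac7{\bar\rho^2}-\frac{10}{\bar\rho}+9+2\bar\rho-\bar\rho^2\Big)+z^3\Big(\frac4{\bar\rho^4}-\frac2{\bar\rho^3}-\frac8{\bar\rho^2}+8-2\bar\rho\Big).\end{aligned}\tag{31}$$

*Proof:* With $x=M(\theta)=\gamma e^\theta/(1-\bar\gamma e^\theta)$, we have $e^{\psi(\theta)}=(q+px)(\bar\gamma+\gamma/x)$. Minimizing over $x$ gives $\kappa$. Also,

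$$\psi(\theta)=\ln q+\ln\big(1-(1-\gamma/q)e^\theta\big)-\ln(1-\bar\gamma e^\theta)-\theta.$$

This vanishes at $e^\theta=q/\bar\gamma$. Integrating it with $\frac d{d\theta}\mathrm{Li}_2(ce^\theta)=-\ln(1-ce^\theta)$ gives (30).

For the variance, we use the Markov chain $(n,m)$ of [1]. Here $n$ is the AoI, and $m$ is the age of the oldest undelivered packet, with $m=0$ if the system is empty. Its transition kernel $P$ is as follows.

- From $(n,m)$ with $m\ge1$, it moves to $(n+1,m+1)$ with probability $\bar\gamma$, and otherwise to $(m+1,(m-I)^+)$.
- From $(n,0)$, it moves to $(n+1,0)$, $(n+1,1)$ and $(1,0)$ with probabilities $q$, $p\bar\gamma$ and $p\gamma$.

Let $\pi$ be its stationary distribution. If $h-Ph=n-\overline\Delta$ and $\mathbb E_\pi h^2<\infty$, the central limit variance is $\mathbb E_\pi[h^2-(Ph)^2]$ [20, Sec. 17.4]. Equivalently,

$$\sigma^2=2\,\mathrm{Cov}_\pi(n,h)-\mathrm{Var}\,\Delta.\tag{32}$$

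Put $\mu=q/p=(z+\bar\rho)/\rho$, $\nu=z/\bar\rho$ and $\omega=\rho^2\nu$, so that (3) reads $\overline\Delta=1/\gamma+\mu+\omega$. We claim that a solution is

$$h(n,m)=\frac n\gamma+G(m)-\frac{\mu}{p}q^m+\mu(n-\omega)\mathbf 1\{m=0\},\qquad G(m)=\frac{\rho}{\bar\rho}\Big(\frac{m(m+1)}2+(1+\rho)zm\Big).\tag{33}$$

From $\mathbb EI=\mu$ and $\mathbb EI^2=\mu+2\mu^2$, we obtain

$$\bar\gamma G(m+1)+\gamma\,\mathbb EG(m-I)-G(m)=\mu+\omega-m,\qquad\mathbb EG(-I)=\mu(1+z-\omega).$$

The geometric distribution of $I$ also gives

$$\mathbb EG((m-I)^+)=\mathbb EG(m-I)-q^m\,\mathbb EG(-I),\qquad\mathbb Eq^{(m-I)^+}=(1+mp)q^m.$$

For $m\ge1$, the four terms of (33) therefore contribute to $h-Ph$ the amounts

$$n-m-\frac1\gamma,\qquad m-\mu-\omega+\gamma\mu q^m(1+z-\omega),\qquad\mu q^m(\gamma m-\bar\gamma),\qquad-\gamma\mu q^m(m+1-\omega).$$

Their sum is $n-\overline\Delta$. For $m=0$, the contributions are

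$$pn-\frac1\gamma,\qquad-p\bar\gamma G(1),\qquad-\mu p\bar\gamma,\qquad qn-\mu(1-p\bar\gamma)-\mu\omega p\bar\gamma.$$

Their sum is again $n-\overline\Delta$, since $p\bar\gamma(G(1)+\mu\omega)=\omega$. The distribution $\pi$ has geometric tails, so (32) applies.

It remains to calculate the covariances. Theorem 1 of [1] gives $\pi_{(n,0)}=(q^n-\bar\gamma^n)/\mu$ and, for $n>m\ge1$,

$$\pi_{(n,m)}=p^2q^{n-1}\beta^m-p\gamma\bar\gamma^{n-1}+\frac{p(\gamma-p)}{q}\beta^m\bar\gamma^{n-m-1}.$$

Summing over $n$, we find

$$\sum_n(n-\overline\Delta)\pi_{(n,m)}=\begin{cases}\dfrac{\bar\rho}{\mu}(m-\mu-\omega)\beta^m+\bar\rho\,\bar\gamma^m,&m\ge1,\\[2mm]-\omega(\mu-z)/\mu,&m=0.\end{cases}$$

All the remaining sums are derivatives of geometric series. Note that $x/(1-x)$ equals $\mu$, $z$, $\nu$ and $z\mu/(1+z+\mu)$ for $x=q$, $\bar\gamma$, $\beta$ and $q\bar\gamma$, respectively. The covariances of $n$ with the last three terms of (33) are

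$$\begin{aligned}\Sigma_1&=\frac\omega{\bar\rho}\Big[(1+\nu)(1+3\nu-\mu-\omega)+(1+\rho)z(1+2\nu-\mu-\omega)\Big]+\rho z(1+z)(1+2z+\rho z),\\ \Sigma_2&=z(1+z)(1+z+\rho z)-\frac{\bar\rho z(1+z)^3}{1+z+\rho z},\\ \Sigma_3&=\mu(1+\mu)(\mu-z-\omega)+z(1+z)(\mu-z+\omega)+\omega^2(\mu-z).\end{aligned}$$

From (2),

$$\mathrm{Var}\,\Delta=z(1+z)+(\mu+\omega)(1-\mu-\omega)+2(\mu^2+\rho\nu^2-\rho z^2).$$

Equation (32) becomes

$$\sigma^2=(1+2z)\,\mathrm{Var}\,\Delta+2(\Sigma_1+\Sigma_2+\Sigma_3).\tag{34}$$

Substituting $\mu$, $\nu$ and $\omega$ and collecting powers of $z$ gives (31). ∎

## IV. Numerical Results

The values in this section are evaluations of the formulas above. Take $p=1/4$, $\gamma=1/2$ and an initially empty system. Equation (11) gives $\Pr\{a(2)>1\}=57/64$, which agrees with the directly calculated value $1-p\gamma(1-p\bar\gamma)$. The other quantities are listed below.

| $\overline\Delta$ | $\mathrm{Var}\,\Delta$ | $\sigma^2$ | $\eta$ | $\kappa$ | $\zeta$ | $\theta^*$ |
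|---|---|---|---|---|---|---|
| 5.5 | 14.25 | 129.05 | 0.288 | 0.069 | 0.193 | 0.405 |

The formulas show the following facts for geometric service.

(i) Correlation matters when the average AoI is measured. In this example, $\sigma^2$ is about nine times the stationary variance. For fixed $\gamma$ and $\rho\to1$, equation (31) gives $\sigma^2\sim4z^3(1-\rho)^{-4}$.

(ii) A large instantaneous AoI and a large time average AoI can be governed by different effects. By (2), the stationary tail has exponent $\min(\eta,\theta^*)$, while the time average is governed by $\min(\eta,\zeta)$. Here $\zeta<\eta<\theta^*$, so the first exponent is set by silence of the source and the second by congestion.

(iii) Each criterion has its own best arrival rate. For fixed $\gamma$, the constant $\eta$ increases from 0 as $p$ grows. Since $\psi(\theta)$ increases in $p$ for $\theta>0$, the constants $\kappa$, $\zeta$ and $\theta^*$ decrease, and they vanish as $p\to\gamma$. Hence $\min(\eta,\kappa)$, $\min(\eta,\zeta)$ and $\min(\eta,\theta^*)$ are maximized at the unique crossing points $p_1$, $p_2$ and $p_3$. By (7) and (29),

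$$p_1=\frac{1-\sqrt{1-\gamma}}2<p_2<p_3=1-\sqrt{1-\gamma}.$$

Thus the arrival rate giving the fastest convergence is exactly half of the rate giving the lightest stationary tail.

As $\gamma\to0$ with $\rho$ fixed, $\psi(\gamma x)/\gamma\to\rho x/(1-x)-x$. It follows that $\zeta^2/\gamma^2\to1-\rho^2+2\rho\ln\rho$, while $\eta/\gamma\to\rho$. The three optimal loads therefore tend to $1/4$, to the root $\rho\approx0.36$ of $1-2\rho^2+2\rho\ln\rho=0$, and to $1/2$. All are below the load $\rho\approx0.53$ that minimizes the mean in this limit [3].

## V. Conclusion

In this paper, the stationary AoI results for the $Ber/Geo/1/\infty$ queue were extended to finite time and general service. For an initially empty system, we determined the distribution of AoI in every slot at any load. Under condition (A), we also found the exact convergence rate, a central limit theorem, and the logarithmic asymptotics of upper deviations of the accumulated AoI between the scales $\sqrt T$ and $T^2$. The convergence rate and the exponent $\alpha$ are each the smaller of a silence constant and a congestion constant. For geometric service, all constants have closed forms. Sharp prefactors, lower deviations and general renewal arrivals are not treated here.
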